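# Sharp Server Stepsize Thresholds for Non-convex Hybrid Federated Learning with a Fixed Server Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning, the server follows each aggregation with SGD steps on its own data. We determine how small these steps must be when the clients draw fresh samples but the server reuses one IID dataset of fixed size. The sample losses are $L$-smooth and possibly non-convex, the gradient variance and the initial gap are bounded, and the dimension is unrestricted. Let the client stepsizes decay as $t^{-a}$ with $1/2<a<1$, and let the server stepsizes of round $t$ sum to about $\kappa/(Lt)$. We prove that the worst-case average squared gradient after $T$ rounds is $\Theta(T^{-(1-a)}+T^{-2(1-a-\kappa)})$. The rate of local SGD is therefore retained exactly when $\kappa\le(1-a)/2$, and the worst-case error vanishes exactly when $\kappa<1-a$. The upper bound also allows biased server data, while the lower bound uses IID data and a convex population loss. For nonnegative losses with bounded initial value, server stepsizes of order $t^{-b}$ with $a\le b\le1$ give the rate $\Theta(T^{-(b-a)})$. In both classes, taking the server stepsize equal to the client stepsize forfeits any uniform convergence guarantee.**

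## I. Introduction

Federated learning (FL) trains a model by averaging the results of SGD runs at many clients [1], [2]. The server often holds a small dataset as well. These two sources of data are used differently. The clients can keep supplying new samples, whereas the server returns to the same ones in every round.

Yang and Shen [3] combine the two in *cascading local-global SGD* (CLG-SGD), where the server continues training from each aggregated model. For strongly convex losses, they obtain a bound no larger than that of local SGD by taking server stepsizes of order $1/t^2$. For non-convex losses, they state an $\mathcal O(1/\sqrt T)$ bound with equal server and client stepsizes. Their system model has a finite server dataset, but their analysis treats every server gradient as unbiased. The later analysis in [4] redraws the server dataset in each round.

Existing tools do not determine which stepsizes are safe for a fixed dataset. Analyses of server learning [5] and of biased gradient methods [6], [7] bound the gradient error uniformly or in terms of the current gradient. A variance bound gives no such control at iterates that depend on the data. Stability bounds for non-convex SGD need all stepsizes to be $\mathcal O(1/t)$ [8], or lose their force after one pass [9]. Overfitting lower bounds are known for non-smooth convex losses [10]–[14], but there no stream of fresh samples corrects the model.

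This paper finds the exact worst-case rate of CLG-SGD for polynomially decaying stepsizes and a server dataset of any fixed size.

- Under the smoothness, variance and initial gap assumptions of [3], the critical server stepsize has order $1/t$. Two sharp constants separate the full rate, a slower rate, and failure to converge (Theorem 1).
- The same upper bound holds for arbitrary smooth server losses whose gradients at the initial point have bounded second moment (Theorem 2). Drawing the server data from the correct distribution therefore moves neither threshold.
- For nonnegative losses with bounded initial value, the constant thresholds disappear, but order $1/t$ is still needed for the full rate (Theorem 3).

These are statements about guarantees that hold uniformly over a class. The hard instances depend on the stepsizes and on the horizon $T$, and their dimension grows with $T$. They borrow two ideas: packings of nearly orthogonal directions [10], and storing past samples in the iterate [11]–[14].

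Section II sets up the model, and Section III specifies the algorithm and stepsizes. Section IV states the results and proves the upper bounds. Section V constructs the hard instances, and Section VI concludes.

## II. System Model and Problem Formulation

**The optimization problem.** We seek a stationary point of
$$f(x)=\mathbb E_{z\sim\nu}\,l(x;z),\qquad x\in\mathbb R^d,$$
starting from $x_0$. We write $f^*=\inf f$ and use $|\cdot|$ for the Euclidean norm.

**Assumption 1** *Every $l(\cdot;z)$ is $L$-smooth, that is, its gradient is $L$-Lipschitz.*

**Assumption 2** *For every $x$, $\mathbb E_{z\sim\nu}|\nabla l(x;z)-\nabla f(x)|^2\le\sigma^2$.*

Fix $L,\sigma,\Delta>0$. We consider two classes of instances that satisfy both assumptions, in any finite dimension.

- The class $\mathcal G$ requires $f(x_0)-f^*\le\Delta$. These are the non-convex assumptions of [3].
- The subclass $\mathcal N$ requires $l\ge0$ and $f(x_0)\le\Delta$.

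**Client data.** There are $n$ clients. Each client step uses a new independent sample from $\nu$.

**Server data.** The server holds $m$ IID samples from $\nu$, drawn once, with empirical loss $f_s$. Each server step picks one of them uniformly at random, with replacement.

## III. Cascading SGD with a Fixed Server Dataset

Round $t=0,1,\dots$ of CLG-SGD [3] has three parts.

1. Every client starts at $x_t$ and takes $E$ SGD steps of size $\eta_t$.
2. The server averages the resulting models to obtain $\bar x_t$.
3. The server takes $K$ SGD steps of size $\gamma_t$ from $\bar x_t$ to obtain $x_{t+1}$.

Define the normalized stepsize totals of a round, and their ratio, by
$$h_t=LE\eta_t,\qquad k_t=LK\gamma_t,\qquad \beta_t=k_t/h_t .$$
Throughout, these three sequences are nonincreasing and $0<k_t\le h_t\le1$. Our theorems concern the schedules
$$h_t=\frac{\alpha}{(t+t_*)^a},\qquad k_t=\frac{\kappa}{(t+t_*)^b},\qquad \frac12<a<1,\quad a\le b\le1, \tag{1}$$
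where $\alpha,\kappa>0$ and $t_*\ge1$ satisfy $k_0\le h_0\le1$.

The worst-case error over a class $\mathcal C$ is
$$\mathcal R_T(\mathcal C)=\sup_{\mathcal C}\ \frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(x_t)|^2 .$$
The expectation includes the draw of the server dataset. Asymptotic notation refers to $T\to\infty$ with the other parameters fixed, unless stated otherwise.

## IV. Convergence Analysis

Dividing the losses by $L$ and multiplying the stepsizes by $L$ leaves the iterates unchanged. In lemmas, propositions and proofs we therefore take $L=1$ and $x_0=0$. We write $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $c,C$ denote positive absolute constants. We often use the fact that a $1$-smooth function $\phi$ satisfies $|\nabla\phi|^2\le2(\phi-\inf\phi)$.

Within one round we drop the index $t$ and put $x=x_t$, $g=\nabla f(x)$ and $B=\|g\|+\sigma$.

**Lemma 1** *We have $\bar x-x=-hg+\xi+e$, where $\xi$ has mean zero given the server dataset and all earlier rounds. Moreover, $\|\bar x-x\|\le2hB$ and $\|e\|\le2h^2B$.*

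*Proof.* Let $x^i_j$ be the $j$-th local iterate of client $i$. Then
$$\|x^i_{j+1}-x\|\le(1+\eta)\|x^i_j-x\|+\eta B,$$
so $\|x^i_j-x\|\le(\exp(h)-1)B\le2hB$. Take $e=-\frac\eta n\sum_{i,j}(\nabla f(x^i_j)-g)$, and let $\xi$ collect the sampling noise. ∎

**Lemma 2** *$\mathcal R_T(\mathcal N)\ge\Delta/(1+2\sum_{t<T}h_t)$, already on a convex instance without noise.*

*Proof.* Put $H=2\sum_{t<T}h_t$ and $r^2=\Delta/(1+H)$. On $\mathbb R$, let $l=f$ have derivative $-r$ up to $rH$. Let the derivative then increase at unit rate to zero and stay there, and set $\min f=0$. Then $f(0)=r^2(H+\frac12)\le\Delta$, and all iterates up to time $T$ lie in $[0,rH]$. ∎

The remaining lower bounds use the parameters
$$M=\lceil m\ln(8m)\rceil,\qquad \varrho=\frac{\min\{\eta_M,\gamma_M\}}{M+1},\qquad \zeta=\frac{\min\{\sqrt\Delta,\sigma\}}2 .$$

### A. Losses with Bounded Initial Gap

**Theorem 1** *For the schedule (1) with $b=1$, and for all fixed $m,n,E,K\ge1$,*
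$$\mathcal R_T(\mathcal G)=\Theta\Big(T^{-(1-a)}+T^{-2(1-a-\kappa)}\Big). \tag{2}$$
*The lower bound holds even when $f$ is convex and the dimension is polynomial in $T$.*

The resulting regimes are as follows.

| Server constant | Worst-case error |
|---|---|
| $\kappa\le(1-a)/2$ | $\Theta(T^{-(1-a)})$, as for local SGD |
| $(1-a)/2<\kappa<1-a$ | tends to zero at a slower rate |
| $\kappa=1-a$ | $\Theta(1)$ |
| $\kappa>1-a$ | grows polynomially |

The thresholds do not depend on $m,n,E,K,\alpha$ or $\sigma>0$. To see where they come from, note that server steps can stretch the distance from $x_0$ to order $t^\kappa$. At the first threshold, this matches the distance $t^{(1-a)/2}$ that the clients can cover with a bounded decrease of $f$. At the second, the server force $\beta_t|x_t|$, measured per unit of client stepsize, stops vanishing.

The upper bound needs no relation between the server data and $\nu$.

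**Theorem 2** *Consider an instance in $\mathcal G$ and the schedule (1) with $b=1$. Let each server step use an arbitrary $L$-smooth loss $\ell$, which may depend on the past, with $\mathbb E|\nabla\ell(x_0)|^2\le G^2$. Then the upper bound in (2) holds, with a constant depending only on $L,\Delta,\sigma,G$ and the parameters in (1).*

*Proof.* Subtract a constant so that $f^*=0$. Define $V_0=f(0)$ and
$$V_t=\mathbb E\big[f(x_t)+\tfrac12\beta_{t-1}|x_t|^2\big].$$
In round $t$ we have $\|g\|^2\le2V_t$ and $\beta\|x\|^2\le2V_t$.

Let $u=x_{t+1}-\bar x$, and let $\rho_j=|\nabla\ell_j(0)|$ for the $K$ server losses of the round. Since $|\nabla\ell_j(y)|\le|y|+\rho_j$,
$$|u|\le(\exp(k)-1)|\bar x|+3\gamma\sum_j\rho_j\le k|x|+k^2|x|+2k|\bar x-x|+3\gamma\sum_j\rho_j .$$
By Lemma 1, we can therefore write $u=hp+u'$ with
$$|p|\le\beta|x|,\qquad \|u'\|\le Ch^2(B+\beta\|x\|)+3kG .$$

The function $F=f+\frac\beta2|\cdot|^2$ is $2$-smooth, so
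$$\mathbb EF(x_{t+1})\le\mathbb EF(x)+h\,\mathbb E\langle g+\beta x,\,p-g\rangle+\|g+\beta x\|\,\|e+u'\|+\|x_{t+1}-x\|^2 . \tag{3}$$
The sharp constant comes from the identity
$$2\langle g+\beta x,\,p-g\rangle=|p|^2+\beta^2|x|^2-|g|^2-|g+\beta x-p|^2 ,$$
whose right side is at most $2\beta^2|x|^2-|g|^2$.

Put $\epsilon_t=h_t^2+k_t\sqrt{\beta_t}$, which is summable. The last two terms of (3) are at most
$$Ch^2(V_t+\sigma^2+G^2)+3kG\|g\|+3kG\beta\|x\|\le\tfrac h4\|g\|^2+C\epsilon_t(V_t+\sigma^2+G^2),$$
by Young's inequality. Hence
$$V_{t+1}+\tfrac h4\|g\|^2\le\mathbb E\big[f(x)+\tfrac12(1+2k)\beta|x|^2\big]+C\epsilon_t(V_t+\sigma^2+G^2).$$

Let $\vartheta=\max\{0,\,2\kappa-(1-a)\}$. For $t\ge1$, the schedule gives
$$(1+2k_t)\beta_t/\beta_{t-1}\le\exp\big(\vartheta/(t+t_*)\big),$$
and for $t=0$ we have $x=0$. Thus $U_t=V_t+\frac14\sum_{s<t}h_s\|\nabla f(x_s)\|^2$ satisfies
$$U_{t+1}\le\exp\Big(\frac{\vartheta}{t+t_*}+C\epsilon_t\Big)U_t+C\epsilon_t(\sigma^2+G^2).$$
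It follows that $U_T=\mathcal O(T^\vartheta)$. The average squared gradient is at most $4U_T/(Th_T)=\mathcal O(T^{\vartheta-(1-a)})$. ∎

Taking every server loss to be zero and $\kappa$ small recovers the rate $T^{-(1-a)}$ of local SGD. The matching example for (2) is given by the next proposition, which is proved in Section V.

**Proposition 1** *There is an absolute constant $C_0$ with the following property. Suppose that $Th_T\ge8$ and*
$$2\le R\le\varrho^{C_0}\exp\Big(\sum_{M<t<T/2}(k_t-k_t^2)\Big). \tag{4}$$
*Then some instance in $\mathcal G$, with $f$ convex, $l\ge0$ and dimension at most $(R/\varrho)^{C}\ln(nET)$, satisfies with probability at least $3/4$*
$$|\nabla f(x_t)|\ge\zeta\beta_TR/8\qquad\text{for all }3T/4\le t\le T .$$

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $G^2=2\Delta+\sigma^2$. Lemma 2 gives the first term of the lower bound.

The sum in (4) is $\kappa\ln T-\mathcal O(1)$, and $\varrho$ does not depend on $T$. For large $T$ we may therefore take $R=\Theta(T^\kappa)$. Since $\beta_T=\Theta(T^{-(1-a)})$, Proposition 1 gives the second term. ∎

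For $b<1$, the same argument gives $\mathcal R_T(\mathcal G)\ge\exp(\Omega(T^{1-b}))$, in correspondingly large dimension.

### B. Nonnegative Losses with Bounded Initial Value

The losses in Proposition 1 are nonnegative, but their initial values grow with $R$, even though $f(x_0)-f^*$ stays bounded. Bounding $f(x_0)$ itself changes the answer.

**Theorem 3** *For the schedule (1),*
$$\mathcal R_T(\mathcal N)=\Theta\big(T^{-(b-a)}\big),$$
*uniformly over all dataset sizes with $m\ln(8m)\le T/4$.*

The error is thus linear in the stepsize ratio $\beta_T$. A uniformly bounded gradient mismatch would contribute only a quadratic term, as in [7].

The upper bound below follows the combined client and server objective, an approach also used in [5]. The lower bound rests on a second example, also proved in Section V.

**Proposition 2** *Suppose that $\sum_{M<t<T/2}h_t\ge C_0\ln(1/\varrho)$, with $C_0$ a large absolute constant. Then some instance in $\mathcal N$, of dimension at most $(2m/\beta_T)^C\ln(nET)$, satisfies with probability at least $3/4$*
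$$|\nabla f(x_t)|\ge\zeta\sqrt{\beta_T}/16\qquad\text{for all }T/2\le t\le T .$$

*Proof of Theorem 3.* If $m\ln(8m)\le T/4$, the sum in Proposition 2 is $\Omega(T^{1-a})$, while $\ln(1/\varrho)=\mathcal O(\ln T)$. This proves the lower bound.

For the upper bound, put $F_t=f+\beta_tf_s$ and $V_t=\mathbb EF_t(x_t)$, so that $V_0\le2\Delta$. In round $t$, let $Y^2=2\,\mathbb Ef_s(x)$. Nonnegativity gives $\|\nabla\ell_j(x)\|\le Y$ for each sampled server loss. It also gives $\|\nabla f_s(x)\|\le Y$, $\beta Y^2\le2V_t$ and $\|g\|^2\le2V_t$.

By the recursion used in Lemma 1, every server iterate is within $3(2hB+kY)$ of $x$ in the norm $\|\cdot\|$. Replacing each server gradient by its value at $x$ gives
$$x_{t+1}-x=-h\nabla F_t(x)+\xi'+e',$$
where $\xi'$ has mean zero given the dataset and the earlier rounds, and
$$\|e'\|\le Ch^2(B+\beta Y),\qquad\|x_{t+1}-x\|\le Ch(B+\beta Y).$$
Since $F_t$ is $2$-smooth and $F_{t+1}\le F_t$,
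$$V_{t+1}+h_t\|\nabla F_t(x_t)\|^2\le(1+Ch_t^2)V_t+Ch_t^2\sigma^2 .$$
Because $\sum h_t^2<\infty$, both $\sup_tV_t$ and $\sum_th_t\|\nabla F_t(x_t)\|^2$ are $\mathcal O(1)$. Finally,
$$\|\nabla f(x_t)\|^2\le2\|\nabla F_t(x_t)\|^2+4\beta_tV_t .$$
Averaging gives $\mathcal O\big(\frac1{Th_T}+\frac1T\sum_{t<T}\beta_t\big)=\mathcal O(T^{-(b-a)})$. ∎

### C. Equal Constant Stepsizes

Both propositions apply to the stepsizes in Theorems 3 and 4 of [3].

**Corollary 1** *Let $K=1$ and $\eta_t=\gamma_t=1/(LE\sqrt T)$. For all sufficiently large $T$, every $n$, and every $m$ with $m\ln(8m)\le T/4$,*
$$\mathcal R_T(\mathcal N)\ge\frac{c\min\{L\Delta,\sigma^2\}}E,\qquad \mathcal R_T(\mathcal G)\ge\exp\Big(\frac{\sqrt T}{3E}\Big).$$

*Proof.* Here $h_t=T^{-1/2}$, $\beta_t=1/E$ and $\ln(1/\varrho)=\mathcal O(\ln T)$. At least $T/4-2$ rounds satisfy $M<t<T/2$. Apply Proposition 2, and apply Proposition 1 with $R=T^{-\mathcal O(1)}\exp(\sqrt T/(4E))$. ∎

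This does not contradict [3] when the server draws fresh samples. It shows that those bounds do not extend to a reused dataset, even with an added term of order $\sigma^2/m$.

## V. Hard Instances

### A. Setup

Both instances record the first $M$ server samples and then move the model onto a ray indexed by that record. On this ray, the recorded samples behave differently from almost all others.

We construct losses with variance at most $4$ and with initial gap, or initial value, at most $4$. Replacing $l(x;z)$ by $\zeta^2l(x/\zeta;z)$ then gives the required class. This rescaling preserves smoothness and multiplies iterates and gradients by $\zeta$.

**Samples and directions.** Given $r\in(0,1]$ and $R\ge2$, set
$$N=m+nET,\qquad \omega=\frac{r^2}{50R^2},\qquad \pi=\frac1{64NTR^2},\qquad P=\Big\lceil\frac M{2\omega\pi}\Big\rceil .$$
The samples in $Z=\{\pm1,\dots,\pm P\}$ are equally likely. The first instance has one more sample, $0$, of probability $p_0=1/(16N)$.

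Choose unit vectors $\varphi_z$, $z\in Z$, at pairwise distance at least $1$ and with $\varphi_{-z}=-\varphi_z$. For the tuples $A\in Z^M$, choose unit vectors $v_A$ with $|\langle v_A,v_{A'}\rangle|\le\omega$ whenever $A\ne A'$. By Hoeffding's inequality, normalized random sign vectors provide such families in dimensions $\mathcal O(\ln P)$ and $\mathcal O(M\omega^{-2}\ln P)$, respectively. We write $z\in A$ if $z$ is an entry of $A$.

The model is $x=(\theta,w,y)$. The scalar $\theta$ is a clock, $w=(w_1,\dots,w_M)$ stores multiples of the $\varphi_z$, and $y$ lies in the space of the $v_A$.

**The clock.** Put $\delta_0=1/(2M+2)\le1/8$. Let $q\ge0$ be the convex function with infimum zero and
$$q'(\theta)=-\delta_0\min\{1,(2-\theta)_+\}.$$
Under $q$ alone, the clock during rounds $0,\dots,M$ equals $\delta_0$ times the elapsed stepsize, with parallel client steps counted once. Consecutive readings in these rounds differ by at least $\varrho/2$. Let $\theta_j$ be the reading just before the server's $j$-th step overall, and let $\gamma^{(j)}$ be the size of that step.

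Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $j\le M+1$, put $\psi_j(\theta)=\chi(8|\theta-\theta_j|/\varrho)$.

**The recorder.** For a small absolute constant $c$, set $\delta_1=c\varrho^2$ and $\delta_2=c(\delta_1\varrho)^2$. The points
$$w^A=\delta_1\big(\gamma^{(1)}\varphi_{A_1},\dots,\gamma^{(M)}\varphi_{A_M}\big)$$
are at least $\delta_1\varrho$ apart. For $z\in Z$, define
$$S_z(x)=-\delta_1\sum_{j=1}^M\psi_j(\theta)\sin\langle\varphi_z,w_j\rangle-\delta_2\operatorname{sgn}(z)\,\psi_{M+1}(\theta)\,\chi(2|y|)\sum_A\chi\Big(\frac{4|w-w^A|}{\delta_1\varrho}\Big)\langle v_A,y\rangle .$$
Within each sum, the supports have disjoint interiors. The two parts therefore have Hessian norms at most $C\delta_1/\varrho^2$ and $C\delta_2/(\delta_1\varrho)^2$. For small $c$, the function $S_z$ is $\frac14$-smooth and $|S_z|,|\nabla S_z|\le1$. Also $S_{-z}=-S_z$, so the recorder contributes nothing to $f$.

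Put $\tau=\delta_2\gamma^{(M+1)}/2$. It satisfies $\varrho^C\le\tau\le1/4$ and does not depend on $r$ or $R$.

**Lemma 3** *Suppose that $l(x;z)=q(\theta)+S_z(x)+J_z(y)$ with $\nabla J_z(0)=0$ for $z\in Z$. Let $A$ list the first $M$ server samples. With probability at least $3/4$, the following statements hold.*

1. *The sample $0$ is never drawn, every server sample belongs to $A$, and no client sample belongs to $A$.*
2. *After server step $M+1$, we have $y=2\tau v$ with $v=\pm v_A$. Every $S_z$ vanishes near every later iterate.*

*Proof.* The first $M$ server steps miss some dataset index with probability at most $m\exp(-M/m)\le1/8$. The sample $0$ occurs with probability at most $Np_0=1/16$. The client samples are independent of $A$, so one of them equals a nonzero entry of $A$ with probability at most $NM/(2P)\le1/16$. This proves the first statement.

For the second, argue by induction over the steps. At server step $j\le M+1$, the function $\psi_j$ is locally equal to $1$. At every other step it is locally zero. Hence $S_z$ never moves the clock.

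Server step $j\le M$ changes $w_j$ from $0$ to $\delta_1\gamma^{(j)}\varphi_{A_j}$, and $y$ stays at $0$. At step $M+1$ we thus have $w=w^A$, and $y$ moves to $\pm\delta_2\gamma^{(M+1)}v_A$. The clock never decreases, so no $\psi_j$ becomes active again. ∎

**Convex sets that separate the samples.** Let $\mathbb B_R$ be the ball of radius $R$ about the origin in the $y$-space, and let $\Pi$ denote Euclidean projection. Define
$$\mathcal K_z(\rho)=\{y\in\mathbb B_{5R}:\ |\langle y,v_A\rangle|\le\rho\ \text{ for every }A\ni z\}.$$

**Lemma 4** *Let $r\le\rho\le1$.*

1. *For each $y$, there is a set of at most $\pi|Z|$ samples, independent of $\rho$, such that for all other $z$, $\operatorname{dist}(\cdot,\mathcal K_z(\rho))=\operatorname{dist}(\cdot,\mathbb B_{5R})$ near $y$.*
2. *Let $v=\pm v_A$ and $0\le s\le5R$. The projection of $sv$ onto $\mathcal K_z(\rho)$ is $\min\{s,\rho\}v$ if $z\in A$, and $sv$ otherwise.*

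*Proof.* Let $y'=\Pi_{\mathbb B_{5R}}y$, and suppose that $Q$ tuples satisfy $|\langle y',v_A\rangle|\ge r$. Summing their vectors with suitable signs gives
$$Qr\le5R\sqrt{Q+Q^2\omega},$$
so $Q\le1/\omega$. These tuples contain at most $M/\omega\le\pi|Z|$ samples. For any other $z$, points near $y$ have their projection onto $\mathbb B_{5R}$ inside $\mathcal K_z(r)$. This proves the first statement.

If $z\in A$, the point $\min\{s,\rho\}v$ is the projection of $sv$ onto the slab $|\langle y,v\rangle|\le\rho$, and it lies in $\mathcal K_z(\rho)$. If $z\notin A$, then $sv\in\mathcal K_z(\rho)$ because $5R\omega\le r$. ∎

For a closed convex set $\mathcal K$, the function $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ is convex and $1$-smooth, with gradient $I-\Pi_{\mathcal K}$. A difference of two convex $1$-smooth functions is again $1$-smooth. This lets us use the full smoothness constant, as the sharp thresholds require.

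### B. Proof of Proposition 1

**The instance.** Take $r=\tau$ and define
$$W(y)=\tfrac12\operatorname{dist}^2(y,\mathbb B_R)-\tfrac12\operatorname{dist}^2(y,\mathbb B_{5R}),$$
$$W_z(y)=\tfrac12\operatorname{dist}^2(y,\mathbb B_R)-\tfrac14\operatorname{dist}^2(y,\mathcal K_z(\tau))-\tfrac14\operatorname{dist}^2(y,\mathcal K_z(1)).$$
The function $W$ has radial derivative $\min\{(|y|-R)_+,4R\}$, so it is convex and nonnegative. Both $W$ and $W_z$ are $1$-smooth, and $|\nabla W_z-\nabla W|\le10R$. On the unit ball, only the middle term of $W_z$ is present, so $W_z$ is $\frac12$-smooth there.

Let $D$ be the average of $W_z-W$ over $Z$. By Lemma 4, $|\nabla D|\le10R\pi$, and $\nabla D$ is $2\pi$-Lipschitz locally, hence globally. The extra sample cancels this average:
$$S_0=0,\qquad W_0=W-\frac{1-p_0}{p_0}D .$$
With $\lambda=1-1/T$, set
$$l(x;z)=q(\theta)+S_z(x)+\lambda W_z(y)+\frac1{4T}\operatorname{dist}^2(y,\mathbb B_{5R}).$$
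Since $Th_T\ge8$, we have $T\ge8$ and $\lambda\ge7/8$.

**The assumptions.** The population loss is
$$f(x)=q(\theta)+\lambda W(y)+\frac1{4T}\operatorname{dist}^2(y,\mathbb B_{5R}).$$
It is convex, with initial gap $q(0)\le1$.

For $z\in Z$, the smoothness constant on $|y|\le1$ is at most $\frac18+\frac14+\frac12$. On $|y|\ge1$, the loss is the sum of a $\frac38$-smooth function of $(\theta,w)$ and a $(\lambda+\frac1{2T})$-smooth function of $y$. Splitting a segment between these two regions shows that the loss is $1$-smooth. For $z=0$, the loss separates everywhere, and its constant in $y$ is at most $\lambda+2\pi/p_0+\frac1{2T}\le1$.

The variance is at most
$$2+2\big(100R^2\pi+100R^2\pi^2/p_0\big)\le4 .$$
Each $W_z$ is Lipschitz, so the last term of $l$ makes every loss bounded below. There are finitely many losses, and adding a common constant makes them all nonnegative.

**The trajectory.** Work on the event of Lemma 3. By Lemma 4, as long as $2\tau\le s\le5R$, the iterates remain on the ray $y=sv$ and obey
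$$\begin{aligned}
\text{client step:}\quad&s\leftarrow s-\lambda\eta\,(s-R)_+,\\
\text{server step:}\quad&s\leftarrow s+\lambda\gamma\big(\min\{s,R\}-\tfrac\tau2-\tfrac12\min\{s,1\}\big).
\end{aligned}$$
Server steps increase $s$. Client steps leave $s$ unchanged below $R$ and never take it from above $R$ to below $R$. A client phase multiplies $(s-R)_+$ by at most $1-h/4$, and a server phase adds at most $kR\le hR$. Hence $2\tau\le s\le5R$ throughout.

While $s\le R$, a server step adds $\frac{\lambda\gamma}2[(s-\tau)+(s-1)_+]$. It therefore multiplies $s-\tau$ by at least $\exp(\gamma/5)$. Thus $s\ge2$ after a total server stepsize of at most $1+5\ln(2/\tau)$.

From then until $s$ reaches $R$, each server step multiplies $s-1$ by at least
$$1+\lambda\gamma\ge\exp(\gamma-\gamma^2-\gamma/T).$$
The terms $\gamma/T$ sum to at most $1$ over the run. Consequently $s\ge R$ at the start of round $\lceil T/2\rceil$, provided that
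$$\sum_{M<t<T/2}(k_t-k_t^2)\ge\ln R+2+5\ln(2/\tau).$$
This follows from (4) when $C_0$ is large enough.

For $t\ge T/2$, let $o_t=s-R\ge0$ at the start of round $t$. Then
$$o_{t+1}\ge(1-h_t)o_t+\lambda k_t(R-1)\ge(1-h_t)o_t+h_t\beta_TR/4 .$$
When $t\ge3T/4$, at least $T/8$ such rounds have passed, and their values of $h$ sum to at least $1$. Therefore
$$|\nabla f(x_t)|\ge\lambda o_t\ge\lambda\big(1-\exp(-1)\big)\beta_TR/4\ge\beta_TR/8 .$$
Rescaling by $\zeta$ completes the proof. ∎

### C. Proof of Proposition 2

In this instance the population pushes the model outward, and the server holds it back.

**The instance.** Take $r=\sqrt{\beta_T}$ and $R=2/r$, and let $\nu$ be uniform on $Z$. Define
$$\Psi(s)=\frac18\int_s^\infty\min\{s',\,r,\,(5R-s')_+\}\,ds',$$
$$N_z(y)=\tfrac14\operatorname{dist}^2(y,\mathcal K_z(r))-\tfrac14\operatorname{dist}^2(y,\mathbb B_{5R}),$$
$$l(x;z)=1+q(\theta)+S_z(x)+\Psi(|y|)+N_z(y).$$

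**The assumptions.** Since $\mathcal K_z(r)\subseteq\mathbb B_{5R}$, we have $N_z\ge0$, and hence $l\ge0$. Also $f(0)\le2+5Rr/8\le4$. The smoothness constant is at most $\frac18+\frac14+\frac18+\frac12=1$. By Lemma 4 and the bound $|\nabla N_z|\le5R$, the variance is at most $2+50R^2\pi\le4$.

**The trajectory.** Work on the event of Lemma 3. While $s\le2R$, the iterates stay on the ray $y=sv$, with
$$\begin{aligned}
\text{client step:}\quad&s\leftarrow s+\tfrac\eta8\min\{s,r\},\\
\text{server step:}\quad&s\leftarrow s+\tfrac\gamma8\min\{s,r\}-\tfrac\gamma2(s-r)_+ .
\end{aligned}$$
Let $o_t=(s-r)_+$ at the start of round $t$. At the first round boundary after the model enters the ray, $o_t\le2\tau+r/8\le R/2$. Afterwards,
$$o_{t+1}\le(1-k_t/4)\,o_t+h_tr/4 .$$
Since $k_t\ge\beta_Th_t$, this preserves the bound $o_t\le r/\beta_T=R/2$. In particular, $s\le2R$ holds within every round as well.

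Below $r$, each client step multiplies $s$ by at least $\exp(\eta/9)$, and server steps also increase $s$. Once $s\ge r$, it remains so. For large $C_0$, the hypothesis gives $\sum_{M<t<T/2}h_t\ge9\ln(1/\tau)$. Hence $s\ge r$ for all $t\ge T/2$.

At these iterates, $\nabla N_z$ is nonzero only for $z\in A$, which is at most a fraction $\pi$ of $Z$. Thus
$$\langle\nabla_yf(x_t),v\rangle\le-r/8+\pi R\le-r/16 .$$
Rescaling by $\zeta$ completes the proof. ∎

## VI. Conclusions

We have determined the worst-case effect of reusing a server dataset of fixed size in CLG-SGD, for smooth losses with bounded variance, unrestricted dimension, and the schedules (1). With a bounded initial gap, server stepsizes totaling $\kappa/(Lt)$ per round preserve the rate of local SGD exactly when $\kappa\le(1-a)/2$. They give a vanishing worst-case error exactly when $\kappa<1-a$. With nonnegative losses of bounded initial value, the error is proportional to the ratio of server to client stepsizes. The thresholds in a fixed dimension are not settled here, nor is the sharp dependence on $m$ in Theorem 1.
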